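\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheoremstyle{assumption}{}{}{\itshape}{}{\bfseries}{}{ }{(\thmname{#1}\thmnumber{#2})}
\theoremstyle{assumption}
\newtheorem{assumption}{A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Minimax Cost of Treatment Effect Modifier Filtering\\
Under Monotone Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal treatment effect modifier importance parameters have been proposed as
filters that decide which covariates a treatment rule may use. We determine how
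much such a filter must lose. Consider a 1:1 randomized trial of size $n$ with
outcomes in $[0,1]$. Suppose that the conditional average treatment effect
depends on at most $s$ of $p$ covariates and is monotone in each, with
interactions of any order, and that the covariates are independent or, in the
same directions, conditionally increasing. Among all filters with false
discovery rate at most $\alpha$, the minimax loss in the value of the best
available rule is
\[
  (1-\alpha+o(1))\,s\sqrt{\frac{2\log(p/s)}{3n}},
\]
provided that this quantity vanishes, $p/s\to\infty$, and
$s\gg\{\log\log(p/s)\}^2$. A filter built from the marginal importance of
rank-transformed covariates attains the bound up to the factor $1-\alpha$, which
a coin flip recovers. Searching for interactions therefore cannot improve even
the leading worst-case constant. Without the rank transformation, and as
$\alpha$ decreases slowly to zero, the same filter needs $3\pi/8$ times as many
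observations for independent Gaussian covariates and three times as many for
exponential ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical trial may record thousands of biomarkers, while a treatment rule meant
for routine care can rely on only a few. Some covariates must be discarded, and
whatever they reveal about who benefits from treatment is then lost to every
later analysis. The size of this loss is a natural criterion for methods that
search for treatment effect modifiers (TEMs).

\citet{boileau2022} and \citet{boileau2023} score each covariate by a TEM
variable importance parameter (TEM-VIP): the slope obtained by projecting the
conditional average treatment effect (CATE) on that covariate alone. Covariates
are then selected with control of the false discovery rate (FDR). These authors
argue that the slopes are informative outside of pathological cases, and
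\citet{boileau2023} ask whether they make good filters for treatment rule
estimation. \citet{guidance} study that proposal by simulation. Monotonicity of
the CATE in each covariate is a simple way to exclude the pathologies. It still
permits interactions of any order, which a marginal slope ignores. One might thus
expect conditional tests, forests, or exhaustive search to yield better filters.

Existing theory does not decide the matter. Guarantees for marginal screening,
whether based on moments \citep{fan2008} or ranks \citep{li2012}, assume that
every relevant covariate has a large marginal signal. Sharp selection thresholds
are known in linear and sequence models
\citep{genovese2012,butucea2018,abraham2024}, but they count selection errors,
and these models have no interactions. \citet{gunter2011} select covariates for
their relevance to treatment decisions, without minimax bounds. For monotone
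functions of independent bits, marginal coefficients coincide with influences
\citep{odonnell2014}, and \citet{biau2026} bounds the minimax risk of estimating
such functions when their total influence is limited. We know of no earlier
minimax result for the value lost by a filter.

We obtain one with its exact constant, for randomized trials with a sparse,
monotone CATE. First, we show that the value lost by discarding any set of
covariates is at most the sum of their rank-based marginal importances. This
holds for independent covariates and for conditionally increasing covariates
oriented like the CATE, however strongly correlated. It gives a finite-sample
guarantee for a marginal filter. Second, we construct trials in which no
FDR-controlling filter does asymptotically better, apart from a factor
$1-\alpha$, under the growth conditions of Section~\ref{sec:limits}. Third, for
independent covariates with a common law, we find the factor lost by leaving them
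untransformed.

Several ideas are borrowed. For binary covariates, our inequality is a version of
the Poincar\'e inequality for monotonic measures \citep{graham2006,duminil2019};
the extension to arbitrary marginals through conditional ranks appears to be new.
The lower bound uses the random monotone formulas of \citet{talagrand1996}.
\citet{belovs2016} brought these to property testing, where \citet{chen2017} and
\citet{chen2024} used them to route inputs to different variables.
\citet{blum1998} exploited the difficulty of learning such formulas. Our addition
is a version, with random thresholds and concealed routing, that makes the
rank inequality and the selection threshold tight at once.

Section~\ref{sec:filter} defines the problem and analyzes the filter.
Section~\ref{sec:limits} gives the lower bound and treats untransformed
covariates. Section~\ref{sec:discussion} discusses the scope of the results. All
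theorems are proved in the Appendix.

\section{Filtering by Marginal Importance}\label{sec:filter}

\subsection{Problem Setting}

We observe $n$ independent copies of $O=(W,A,Y)$, where $W\in\mathbb{R}^p$
collects the pre-treatment covariates and $Y=AY^{(1)}+(1-A)Y^{(0)}$. The potential
outcomes lie in $[0,1]$, and $A$ is a fair coin independent of
$(W,Y^{(0)},Y^{(1)})$. The CATE is identified by
\[
  f(W)\equiv\E[Y^{(1)}-Y^{(0)}\mid W]=\E[Z\mid W],
  \qquad Z\equiv(2A-1)(2Y-1)\in[-1,1].
\]
For $S\subseteq\{1,\ldots,p\}$, write $f_S=\E[f\mid W_S]$. The best rule based on
$W_S$ treats when $f_S>0$ and has mean outcome $\E[Y^{(0)}]+\E[(f_S)_+]$. We
measure the cost of retaining only $S$ by
\[
  L_1(S)\equiv\E[f_+]-\E[(f_S)_+]
  \qquad\text{and}\qquad
  L_2(S)\equiv\tfrac12\E[(f-f_S)^2].
\]
The value loss $L_1(S)$ bounds from below the regret of every rule based on $W_S$,
regardless of how much further data is used to learn it. The ratio
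$2L_2(S)/\Var(f)$ is the dropout importance that \citet{hines2022} assign to the
discarded covariates. By Jensen's inequality, enlarging $S$ increases neither
loss.

Call $W$ \emph{conditionally increasing} if, for each index set $I$, some version
of the law of $W$ given $W_I$ is stochastically nondecreasing in $W_I$ on a set of
probability one. We impose two conditions on the data-generating process (DGP).

\begin{assumption}\label{a:sparse}
Sparsity: $f$ is a function of $W_{S_0}$ for some $S_0$ with $|S_0|\le s$, where
$1\le s\le p$.
\end{assumption}
\begin{assumption}\label{a:concord}
Concordance: after the signs of some covariates are reversed, $f$ is
nondecreasing in every coordinate and $W$ is conditionally increasing.
\end{assumption}

For independent covariates, A\ref{a:concord} says only that $f$ is monotone in
each coordinate, in an unknown direction. Laws with a positive density that is
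multivariate totally positive of order two are also conditionally increasing
\citep{karlin1980}. Examples are ferromagnetic Ising models at any temperature
and Gaussian laws whose precision matrices have nonpositive off-diagonal entries.

Let $\M_s$ contain all DGPs satisfying A\ref{a:sparse} and A\ref{a:concord}. Let
$\M_s(F)$ be the submodel in which the covariates are independent with common
law $F$.

\subsection{Rank-Based Treatment Effect Modification Variable Importance Parameter}

\subsubsection{Causal Parameter}

Define the centered mid-rank $h_j(x)\equiv\PP[W_j<x]-\PP[W_j>x]$, and let
\begin{equation}\label{eq:theta}
  \theta_j\equiv\E\big[(Y^{(1)}-Y^{(0)})h_j(W_j)\big],
  \qquad
  \tau_j^2\equiv\E[h_j(W_j)^2]=\frac13\Big(1-\sum_x\PP[W_j=x]^3\Big).
\end{equation}
The absolute TEM-VIP of \citet{boileau2023} is $\Psi_j=\Cov(f,W_j)/\Var(W_j)$, so
$\theta_j/\tau_j^2$ is their parameter for the derived covariate $h_j(W_j)$. Up to
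scale, $\theta_j$ is a Gini covariance \citep{schechtman1987}, and it is the Qini
coefficient for prioritizing patients by $W_j$ \citep{yadlowsky2021}.

\begin{theorem}\label{thm:ineq}
Under A\ref{a:sparse} and A\ref{a:concord}, every $S\subseteq\{1,\ldots,p\}$
satisfies
\[
  \max\{L_1(S),L_2(S)\}\le\tfrac12\E|f-f_S|\le\sum_{j\in S_0\setminus S}|\theta_j|.
\]
Moreover, $\theta_j=0$ if and only if $\E[f\mid W_j]$ is constant. When
$0<\Var(W_j)<\infty$, this is also equivalent to $\Psi_j=0$.
\end{theorem}

The bound involves neither the order of the interactions nor the strength of the
dependence. We call $j$ \emph{null} if $\theta_j=0$. By the last statement, this
agrees with the default definition of a non-TEM in \citet{boileau2023}. A
\emph{filter} is any set $\hat S$ computed from the data, possibly with
randomization. Its FDR is
$\E[\#\{j\in\hat S:\theta_j=0\}/\max(|\hat S|,1)]$.

\begin{remark}
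Neither half of A\ref{a:concord} can be omitted. Let $W_1,W_2\in\{-1,1\}$ have mean
zero. If they are independent and $f=W_1W_2$, then $\theta_1=\theta_2=0$ and
$L_1(\emptyset)=1/2$. If their correlation is $-1/2$ and $f=(2W_1+W_2-2)/5$, then
$\theta_2=0$ and $L_1(\{1\})=1/40$.
\end{remark}

\subsubsection{Inference}

\paragraph{Estimators}
Let $R_{ij}=n^{-1}\sum_{i'=1}^n\sgn(W_{ij}-W_{i'j})$ be the empirical mid-ranks,
and put
\[
  \hat\theta_j=\frac1n\sum_{i=1}^nR_{ij}Z_i,\qquad
  \hat\tau_j^2=\frac1n\sum_{i=1}^nR_{ij}^2,\qquad
  T_j=\frac{\sqrt n\,\hat\theta_j}{\hat\tau_j},
\]
with $0/0=0$. Here $\hat\theta_j/\hat\tau_j^2$ is the one-step estimator of
\citet{boileau2023}, applied to ranks with both nuisance estimates set to $1/2$.
For $\alpha\in(0,1)$, define decreasing thresholds $t_r>0$ by
\[
  t_r^2=2\log\frac{4p\log^2(ep/r)}{\alpha r},\qquad r=1,\ldots,p.
\]
Let $\hat r$ be the largest $r$ for which at least $r$ of the $|T_j|$ reach $t_r$.
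The \emph{rank filter} is $\hat S^{\rm rank}=\{j:|T_j|\ge t_{\hat r}\}$, or the empty
set if there is no such $r$. It belongs to the family of step-up procedures that
are valid under arbitrary dependence \citep{benjamini2001,blanchard2008}. It uses
no knowledge of $s$, the directions of monotonicity, or the law of $W$.

\paragraph{Finite-Sample Behavior}
Throughout, let
\[
  \ell\equiv\log(ep/s),\qquad
  \bar t\equiv\big[2\{\ell+2\log(1+\ell)+\log(4/\alpha)\}\big]^{1/2}.
\]

\begin{theorem}\label{thm:upper}
Under A\ref{a:sparse} and A\ref{a:concord}, the rank filter has FDR at most
$\alpha$. With $\tau=\max_j\tau_j\le1/\sqrt3$, it satisfies
\[
  \E\big[L_a(\hat S^{\rm rank})\big]\le\frac{s\,(\tau\bar t+2)}{\sqrt n},
  \qquad a=1,2.
\]
\end{theorem}

No minimum signal strength is assumed. The filter may miss many modifiers, but
those it misses are jointly of limited use.

\section{Limits of Improvement}\label{sec:limits}

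\subsection{A Lower Bound for All Filters}

Let $p$, $s$, and $\alpha$ depend on $n$, and set $\rho_n\equiv s\sqrt{2\ell/n}$.
Fix a nondegenerate law $F$, and let $\tau_F$ be the corresponding value of
$\tau_j$. It equals $1/\sqrt3$ for continuous laws and $1/2$ for a balanced binary
covariate.

\begin{assumption}\label{a:growth}
Growth: $p/s\to\infty$, $\rho_n\to0$, and $s/\log^2\ell\to\infty$.
\end{assumption}
\begin{assumption}\label{a:level}
Error level: $\limsup\alpha<1$ and $\log(1/\alpha)=o(\ell)$.
\end{assumption}

\begin{theorem}\label{thm:lower}
Assume A\ref{a:growth} and A\ref{a:level}. Let $a=1$, or let $a=2$ and assume also
that $s/\log^2n\to\infty$. Every filter with FDR at most $\alpha$ throughout
$\M_s(F)$ satisfies
\[
  \sup_{P\in\M_s(F)}\E_P[L_a(\hat S)]\ge(1-\alpha-o(1))\,\tau_F\,\rho_n .
\]
Every filter that always retains at most $s\ell$ covariates satisfies the same
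bound with $\alpha$ replaced by zero, whatever its FDR. Both bounds hold even if
$F$ and $s$ are known and $f$ is known to be nondecreasing.
\end{theorem}

For a model $\M$, let $\mathcal R_a(\M)$ be the infimum of
$\sup_{P\in\M}\E_P[L_a(\hat S)]$ over filters with FDR at most $\alpha$ throughout
$\M$.

\begin{corollary}\label{cor:exact}
Under the conditions of Theorem~\ref{thm:lower},
\[
  \mathcal R_a(\M_s(F))=(1-\alpha+o(1))\,\tau_F\,\rho_n,
  \qquad
  \mathcal R_a(\M_s)=(1-\alpha+o(1))\,\frac{\rho_n}{\sqrt3}.
\]
If also $\alpha\to0$, the rank filter is asymptotically minimax in both models,
including the constant.
\end{corollary}

A\ref{a:growth} holds, for instance, when $p=n^2$ and $\log n\le s\le n^{0.49}$.
The factor $1-\alpha$ arises because the FDR is an expectation: a filter may keep
every covariate with probability close to $\alpha$.

In the least favorable trials, a small fraction of the modifiers divides part of
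the population into many tiny strata. Within a stratum, the CATE is determined by
a threshold on one of the remaining modifiers. There are too many strata for the
trial to learn their boundaries or the modifier that each one uses. The data then
look as though the remaining modifiers acted additively through their ranks,
although discarding them costs far more than it would under additivity.

\begin{remark}
The order $\rho_n$ is due to interactions. If $F$ is binary and $f$ is additive,
then $f-f_S=\tau_F^{-2}\sum_{j\in S_0\setminus S}\theta_jh_j(W_j)$ is a sum of
orthogonal terms. Equations~\eqref{eq:missed} and~\eqref{eq:mse} then give
$\E[L_1(\hat S^{\rm rank})]=O(\sqrt{s\ell/n})$ and
$\E[L_2(\hat S^{\rm rank})]=O(s\ell/n)$ for fixed $\alpha$. Additive submodels
therefore cannot yield Theorem~\ref{thm:lower} for such $F$, even in order of
magnitude.
\end{remark}

\subsection{Untransformed Covariates}

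Let $\hat S^{\rm raw}$ be the filter obtained by replacing $R_{ij}$ with the demeaned
covariate $W_{ij}-\bar W_j$. It thresholds standardized estimates of $\Psi_j$
itself. Suppose that $X\sim F$ has variance $\sigma^2\in(0,\infty)$. For each upper
half-line $H$, open or closed, with $0<F(H)<1$, define
\[
  \Delta(H)\equiv\E[X\mid X\in H]-\E[X\mid X\notin H],
  \qquad \kappa_F\equiv\frac{\sigma}{\inf_H\Delta(H)}.
\]

\begin{theorem}\label{thm:raw}
The constant $\kappa_F$ is finite, and $\hat S^{\rm raw}$ has FDR at most $\alpha$ on
$\M_s(F)$. Under A\ref{a:growth} and A\ref{a:level},
\[
  (1-\alpha-o(1))\,\kappa_F\,\rho_n
  \le\sup_{P\in\M_s(F)}\E_P[L_1(\hat S^{\rm raw})]
  \le(1+o(1))\,\kappa_F\,\rho_n .
\]
\end{theorem}

When $\alpha\to0$ in this regime, the worst-case value loss of $\hat S^{\rm raw}$ can
thus be reduced by the factor $\kappa_F/\tau_F$ and no further.
Table~\ref{tab:constants} expresses this factor as a ratio of sample sizes.

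\begin{table}[ht]
\centering
\caption{Worst-case constants for independent covariates.}\label{tab:constants}
\medskip
\begin{tabular}{lccc}
\toprule
Covariate law & $\tau_F^2$ & $\kappa_F^2$ & Sample size ratio $\kappa_F^2/\tau_F^2$\\
\midrule
Bernoulli$(q)$ & $q(1-q)$ & $q(1-q)$ & $1$\\
Uniform & $1/3$ & $1/3$ & $1$\\
Gaussian & $1/3$ & $\pi/8$ & $3\pi/8\approx1.18$\\
Exponential & $1/3$ & $1$ & $3$\\
Log-normal, log-variance $v$ & $1/3$ & $\ge e^v-1$ & $\ge3(e^v-1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

In the models and regime studied here, the marginal approach of
\citet{boileau2023} admits one substantive worst-case improvement as a filter:
the covariates should be replaced by their ranks. The lower bound applies to
every procedure, including those that fit outcome regressions or search over
interactions without computational limits. Conditionally increasing dependence
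that agrees with the CATE adds nothing to the leading term of the minimax loss.

These are worst-case statements. Regression adjustment and estimated standard
errors may help considerably in a trial with strong prognostic covariates or
little outcome noise. The loss $L_1$ also excludes the error of learning a rule
from the retained covariates, which may dominate when $s$ is large. We have not
determined the exact risk when $s=O(\log^2\ell)$, or for $L_2$ when
$s=O(\log^2n)$. Unknown propensity scores, censored outcomes, and relative
TEM-VIPs are likewise not covered.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We use two standard facts about a function $G$ of $M$ independent variables that
changes by at most $c$ when one variable is replaced: $\Var(G)\le Mc^2/2$, and
$\E\exp\{t(G-\E G)\}\le\exp(t^2Mc^2/8)$ for all real $t$
\citep[Chapters 3 and 6]{boucheron2013}. Also, if $X,X'$ are independent with law
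$F$, $h$ is the centered mid-rank of $F$, and $H$ is an upper half-line, then
antisymmetry gives
\begin{equation}\label{eq:half}
  \E[\one_H(X)h(X)]=\E[\one_H(X)\sgn(X-X')]=F(H)\{1-F(H)\}.
\end{equation}

\subsection*{Theorem~\ref{thm:ineq}}
\begin{proof}
Reversing $W_j$ changes only the signs of $\theta_j$ and $\Psi_j$, so assume that no
reversals are needed. Every $f_I$ is then nondecreasing. For $j\notin I$, let
$F_j(\cdot\mid W_I)$ be the conditional distribution function of $W_j$, and set
\[
  h_{j|I}=F_j(W_j{-}\mid W_I)+F_j(W_j\mid W_I)-1,\qquad
  \theta_{j|I}=\E[fh_{j|I}].
\]
Note that $\theta_{j|\emptyset}=\theta_j$. Let $W'$ be a conditionally independent
copy of $W$ given $W_I$. Then $h_{j|I}=\E[\sgn(W_j-W_j')\mid W]$. Exchangeability of
$(W,W')$ gives, for any $I'\supseteq I\cup\{j\}$,
\begin{equation}\label{eq:pair}
  \E\big[\{f_{I'}(W)-f_{I'}(W')\}\sgn(W_j-W_j')\big]=2\theta_{j|I}.
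\end{equation}

\emph{Step 1: adding one covariate.} Take $I'=I\cup\{j\}$. By Jensen's inequality,
monotonicity of $f_{I'}$, and \eqref{eq:pair},
\begin{equation}\label{eq:increment}
  \E|f_{I'}-f_I|\le\E|f_{I'}(W)-f_{I'}(W')|=2\theta_{j|I}.
\end{equation}

\emph{Step 2: conditioning reduces importance.} Let $i\notin I\cup\{j\}$ and
$I^+=I\cup\{i\}$. We show that $\theta_{j|I^+}\le\theta_{j|I}$. Draw independent
uniform variables $\zeta,\zeta'$, independent of $(W,W')$. Put
\[
  U=(1-\zeta)F_j(W_j{-}\mid W_{I^+})+\zeta F_j(W_j\mid W_{I^+}),
\]
and define $U'$ from $(W',\zeta')$ in the same way. These are randomized probability
integral transforms, so they are independent and uniform given $W_I$. Let
$\eta=\sgn(W_j-W_j')$ if $W_j\ne W_j'$, and $\eta=\sgn(\zeta-\zeta')$ otherwise.
Write $g=f_{I^+\cup\{j\}}$.

Suppose that $\eta=1$ and $U<U'$. If $W_i\le W_i'$, then
$F_j(\cdot\mid W_{I^+})\ge F_j(\cdot\mid W'_{I^+})$ by A\ref{a:concord}. Together
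with $\eta=1$, this would give $U\ge U'$. Hence $W_i>W_i'$. Since also
$W_j\ge W_j'$ and $W_I=W_I'$, we have $g(W)\ge g(W')$. The case $\eta=-1$, $U>U'$
is symmetric. Almost surely, therefore,
\[
  \{g(W)-g(W')\}\,\eta\ \ge\ \{g(W)-g(W')\}\sgn(U-U').
\]
Averaging over $\zeta,\zeta'$ and using \eqref{eq:pair}, the left side has mean
$2\theta_{j|I}$. The right side has mean $2\E[g(W)(2U-1)]$, which equals
$2\theta_{j|I^+}$ because $\E[2U-1\mid W]=h_{j|I^+}$. By induction,
$\theta_{j|I}\le\theta_j$ whenever $j\notin I$.

\emph{Step 3: conclusion.} Add the elements of $S_0\setminus S$ to $S$ one at a
time. Since $f_{S\cup S_0}=f$, Steps 1 and 2 give
$\E|f-f_S|\le2\sum_{j\in S_0\setminus S}\theta_j$. Because $f-f_S$ has mean zero and
$|f|\le1$,
\[
  L_1(S)\le\E[(f-f_S)_+]=\tfrac12\E|f-f_S|,\qquad
  L_2(S)=\tfrac12\E[f(f-f_S)]\le\tfrac12\E|f-f_S|.
\]
For $I=\emptyset$, the equality in \eqref{eq:increment} shows that $\theta_j=0$
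exactly when $f_{\{j\}}$ is constant. The same is true of
$2\Cov(f,W_j)=\E[|f_{\{j\}}(W)-f_{\{j\}}(W')|\,|W_j-W_j'|]$.
\end{proof}

\subsection*{Theorem~\ref{thm:upper}}
\begin{proof}
Write $\hat S=\hat S^{\rm rank}$, and set $\hat r=0$ if it is empty. Maximality of
$\hat r$ gives $|\hat S|=\hat r$.

\emph{Error control.} Let $j$ be null. Given $W_{1j},\ldots,W_{nj}$, the $Z_i$ are
independent, lie in $[-1,1]$, and have a common mean by Theorem~\ref{thm:ineq}.
Since $\sum_iR_{ij}=0$, Hoeffding's inequality shows that $P_j=2\exp(-T_j^2/2)$
satisfies $\PP[P_j\le x]\le x$.

Let $\gamma(x)=x/\log^2(e/x)$, $c_0=0$, and
$c_r=2\exp(-t_r^2/2)=\alpha\gamma(r/p)/2$. If $j\in\hat S$, then $P_j\le c_{\hat r}$.
The contribution of $j$ to the false discovery proportion is thus at most
$1/\min\{r:P_j\le c_r\}$, read as zero if $P_j>c_p$. This is nonincreasing in $P_j$,
so its mean is at most
\[
  \sum_{r=1}^p\frac{c_r-c_{r-1}}{r}
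  \le\frac{\alpha}{2p}\int_0^1\frac{\gamma'(x)}{x}\,dx
  =\frac{\alpha}{2p}\int_1^\infty(y^{-2}+2y^{-3})\,dy=\frac\alpha p .
\]
Summing over the nulls bounds the FDR.

\emph{Loss.} Let $D=S_0\setminus\hat S$. The $r$th largest of $\{|T_j|:j\in D\}$ is
below $t_r$; otherwise at least $\hat r+r$ statistics would reach $t_{\hat r+r}$.
Using $s!\ge(s/e)^s$ and concavity of the logarithm,
\begin{equation}\label{eq:missed}
  \sum_{j\in D}T_j^2\le\sum_{r=1}^st_r^2\le s\bar t^{\,2}.
\end{equation}
Given $W_{ij}$, the difference $R_{ij}-h_j(W_{ij})$ has variance at most $(n-1)/n^2$
and squared mean at most $1/n^2$. The average $n^{-1}\sum_ih_j(W_{ij})Z_i$ is
unbiased for $\theta_j$, with variance at most $1/n$. Hence
\begin{equation}\label{eq:mse}
  \E[(\hat\theta_j-\theta_j)^2]\le4/n .
\end{equation}
Applying the formula for $\tau_j^2$ in \eqref{eq:theta} to the empirical law, and
then Jensen's inequality, gives $\E[\hat\tau_j^2]\le\tau_j^2$. By the
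Cauchy--Schwarz inequality,
\[
  \E\sum_{j\in D}|\theta_j|
  \le\frac1{\sqrt n}\E\sum_{j\in D}|T_j|\hat\tau_j+\frac{2s}{\sqrt n}
  \le\frac{\sqrt s\,\bar t}{\sqrt n}\Big(\sum_{j\in S_0}\E[\hat\tau_j^2]\Big)^{1/2}
   +\frac{2s}{\sqrt n}
  \le\frac{s(\tau\bar t+2)}{\sqrt n}.
\]
Theorem~\ref{thm:ineq} completes the proof.
\end{proof}

\subsection*{Theorem~\ref{thm:lower}}
\begin{proof}
Fix $\delta\in(0,1)$ and take $n$ large. Write $h$ for the centered mid-rank of $F$
and $\tau=\tau_F$. Given $f$, let $Y$ be Bernoulli with conditional mean
$\{1+(2A-1)f(W)\}/2$. The CATE is then $f$, and $A$ is independent of $(W,Z)$. We
may therefore regard the data as $n$ draws from the law $P_f$ of $(W,Z)$, under
which $Z\in\{-1,1\}$ has conditional mean $f(W)$. We bound the average loss under
a prior on $f$.

\emph{Step 1: the prior.} Fix an upper half-line $H_0$ with $q=F(H_0)\in(0,1)$. Let
$N=s\ell$ if $a=1$, and $N=n$ if $a=2$. Set
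\[
  w=\Big\lceil\frac{5\log N}{\log(1/q)}\Big\rceil,\quad
  M=\lceil q^{-w}\rceil,\quad d=\lceil w\sqrt s\,\rceil,\quad k=s-d,\quad
  m=\Big\lfloor\frac{p-d}{k}\Big\rfloor,
\]
\[
  \beta=(1-\delta)\frac e\tau\sqrt{\frac{2\log m}{n}} .
\]
The growth conditions give $s\to\infty$ and $w^2=o(s)$. Consequently $w^2=o(d)$,
$k\sim s$, $\log m\sim\ell$, and $k\beta\to0$. Also $q^w\le N^{-5}$ and
$M\le2q^{-w}$.

Let $H$ be a random upper half-line whose endpoint has law $F$, and which is open
or closed according to a fair coin. Then $\PP[x\in H]=\{1+h(x)\}/2$. It follows
that $\E[F(H)]=1/2$ and, by \eqref{eq:half}, that $\E[F(H)\{1-F(H)\}]=\tau^2/2$.
Define constants $\nu,\epsilon$ and a random nondecreasing function
$\phi:\mathbb R\to[-1,1]$ as follows.
\begin{itemize}
\item If $a=1$, let $\nu=1/2$, $\epsilon=2k\beta$, and $\phi=\one_H-F(H)$. Put
  $\operatorname{cost}(\phi)=\int\phi_+\,dF$ and $c=0$.
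\item If $a=2$, let $\epsilon=1-\delta$ and $\nu=k\beta/\epsilon$. Let
  $\phi=2\one_H-1$ with probability $\nu$, and let $\phi$ be the constant $3-e$
  otherwise. Put $\operatorname{cost}(\phi)=\tfrac12\Var_F(\phi)$ and
  $c=(1-\nu)(3-e)$.
\end{itemize}
In both cases $\epsilon\le1-\delta$, $0\le\operatorname{cost}(\phi)\le1$, and
\begin{equation}\label{eq:phi}
  \epsilon\nu=k\beta,\qquad \E[\phi(x)]=c+\nu h(x),\qquad
  \E[\operatorname{cost}(\phi)]=\nu\tau^2 .
\end{equation}

Choose $k$ disjoint blocks $B_1,\ldots,B_k$ of size $m$ in $\{d+1,\ldots,p\}$. Draw
$J_b$ uniformly from $B_b$, independently over $b$. Independently of $J$, draw
independent triples $\omega_t=(K_t,b_t,\phi_t)$ for $t=1,\ldots,M$. Their components
are independent: $K_t$ is a uniform $w$-subset of $\{1,\ldots,d\}$, $b_t$ is uniform
on $\{1,\ldots,k\}$, and $\phi_t$ is a copy of $\phi$. Say that $t$ \emph{fires} if
$W_i\in H_0$ for all $i\in K_t$. For each fixed $K_t$, this event has probability
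$q^w$. Define
\[
  f_{J,\omega}(W)=
  \begin{cases}
    -\epsilon&\text{if no index fires},\\
    \epsilon\,\phi_t(W_{J_{b_t}})&\text{if $t$ is the only index that fires},\\
    \epsilon&\text{if at least two indices fire}.
  \end{cases}
\]
Increasing a covariate can only enlarge the set of firing indices, and each $\phi_t$
is nondecreasing with values in $[-1,1]$. Thus $f_{J,\omega}$ is nondecreasing. It
depends on at most $d+k=s$ covariates, so the prior is supported on $\M_s(F)$.

Given $W$, let $u_0,u_1,u_2$ be the probabilities over $\omega$ that no index, exactly
one index, and at least two indices fire. They depend only on
$V=\#\{i\le d:W_i\in H_0\}$. Each index fires independently with probability
\[
  \prod_{i=0}^{w-1}\frac{(V-i)_+}{d-i}=q^w\{1+o_P(1)\},
\]
because $V/d=q+O_P(d^{-1/2})$ and $w^2=o(d)$. Hence
$(u_0,u_1,u_2)\to(1/e,\,1/e,\,1-2/e)$ in probability. By \eqref{eq:phi}, the average
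of $f_{J,\omega}$ over $\omega$ is
\begin{equation}\label{eq:mean}
  \bar f_J=g_0+\beta u_1\sum_{b=1}^kh(W_{J_b}),\qquad g_0=\epsilon(u_2-u_0+cu_1).
\end{equation}
Here $g_0\to0$ in probability. For $a=1$ this holds because $\epsilon\to0$, and for
$a=2$ because $c\to3-e$.

\emph{Step 2: every missed modifier is costly.} Let $C_t$ be the set of covariate
values at which only $t$ fires, and put
\[
  \mu_b=\sum_{t:\,b_t=b}\PP[W\in C_t\mid\omega]\operatorname{cost}(\phi_t).
\]
Once $W_1,\ldots,W_d$ are retained, a loss occurs only on those $C_t$ for which
$J_{b_t}$ is discarded. Using independence of the covariates, and
$\int\phi_t\,dF=0$ when $a=1$, we obtain for every $S$
\begin{equation}\label{eq:cost}
  L_a(S)\ge L_a(S\cup\{1,\ldots,d\})=\epsilon^a\sum_{b:\,J_b\notin S}\mu_b .
\end{equation}
By \eqref{eq:phi}, $\E[\mu_b]=\E[u_1]\nu\tau^2/k$. Now $\mu_b$ is the mean of a
$[0,1]$-valued function of $W$. Replacing $\omega_t$ alters that function only where
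$t$ fires before or after the replacement, so it changes $\mu_b$ by at most $2q^w$.
Therefore $\Var(\mu_b)\le4q^w$, and
\begin{equation}\label{eq:conc}
  \E\sum_{b=1}^k|\mu_b-\E\mu_b|\le2kN^{-5/2}=o(\nu/k).
\end{equation}
The last step uses $N\ge k\to\infty$ and, when $a=2$, $\nu/k\ge\beta\ge n^{-1/2}$.

\emph{Step 3: the strata are concealed.} Fix $J$ and let
$\xi_\omega=f_{J,\omega}-\bar f_J$. For an independent copy $\omega'$ of $\omega$, put
\[
  G(\omega,\omega')=\int\frac{\xi_\omega\,\xi_{\omega'}}{1-\bar f_J^{\,2}}\,dF^{\otimes p}.
\]
Expanding the squared likelihood ratio gives
\[
  1+\chi^2\big(\E_\omega P^n_{f_{J,\omega}}\,\big\|\,P^n_{\bar f_J}\big)
  =\E[(1+G)^n]\le\E[e^{nG}].
\]
Given $\omega'$, the variable $G$ has mean zero. Replacing one $\omega_t$ changes
$\xi_\omega$ by at most $2\epsilon$, on a set of probability at most $2q^w$. Since
$|\xi_{\omega'}|\le2\epsilon$ and $1-\bar f_J^{\,2}\ge\delta$, it changes $G$ by at most
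$8\epsilon^2q^w/\delta$. Thus
\[
  \E[e^{nG}]\le\exp\{16(n\epsilon^2)^2q^w/\delta^2\}\to1,
\]
because $n\epsilon^2=O(N^2)$ in both cases. This is uniform in $J$. The joint law of
$J$ and the data is therefore within $o(1)$ in total variation of the
\emph{averaged model}, in which the data given $J$ have law $P^n_{\bar f_J}$.

\emph{Step 4: the modifiers cannot be located.} Work in the averaged model. Fix $b$
and condition on $J_{-b}=(J_{b'})_{b'\ne b}$. Let $g$ be the function in
\eqref{eq:mean} with the $b$th summand removed. It is the average of $\bar f_J$ over
the covariates in $B_b$, so $|g|\le1-\delta$. Also $|g|\le|g_0|+k\beta\to0$ in
probability. These bounds make all limits in this step uniform in $b$ and $J$.

For $j\in B_b$, the likelihood ratio of the hypothesis $J_b=j$ against $P_g^n$ is
\[
  \Lambda_j=\prod_{i=1}^n(1+X_{ij}),\qquad
  X_{ij}=\frac{\beta Z_i\,u_1(W_i)\,h(W_{ij})}{1+Z_ig(W_i)},
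\]
where $W_i$ now denotes the covariate vector of observation $i$. We have
$|X_{ij}|\le\beta/\delta\to0$. Under $P_g$, the variable $X_{ij}$ has mean zero and
second moment
\[
  v=\beta^2\tau^2\,\E\Big[\frac{u_1^2}{1-g^2}\Big]\sim\frac{2(1-\delta)^2\log m}{n}.
\]
Under $J_b=j$, it has mean $v$ and second moment $v\{1+o(1)\}$. Expanding the
logarithm, $\log\Lambda_{J_b}$ has mean $\{(1-\delta)^2+o(1)\}\log m$ and variance
$O(\log m)$. By Chebyshev's inequality, $\Lambda_{J_b}\le m^{1-\delta}$ with
probability $1-o(1)$.

The average $\bar\Lambda=m^{-1}\sum_{j\in B_b}\Lambda_j$ is the density of the data
given $J_{-b}$, relative to $P_g^n$. Hence
$\PP[\bar\Lambda<m^{-\delta/2}]\le m^{-\delta/2}$. The posterior probability of
$J_b=j$ given the data and $J_{-b}$ is $\Pi_b(j)=\Lambda_j/(m\bar\Lambda)$. We conclude
that $\Pi_b(J_b)\le m^{-\delta/2}$ with probability $1-o(1)$.

Now let $\tilde S=\hat S$ if $|\hat S|\le s\ell$, and $\tilde S=\emptyset$ otherwise.
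Conditioning on the data, $J_{-b}$, and the filter's randomization,
\[
  \PP[J_b\in\tilde S]
  \le o(1)+\E\sum_{j\in\tilde S\cap B_b}\Pi_b(j)\one\{\Pi_b(j)\le m^{-\delta/2}\}
  \le o(1)+m^{-\delta/2}\,\E|\tilde S\cap B_b| .
\]
Averaging over $b$ yields
\begin{equation}\label{eq:found}
  \frac1k\sum_{b=1}^k\PP[J_b\in\tilde S]\le o(1)+m^{-\delta/2}\frac{s\ell}{k}=o(1).
\end{equation}
By Step 3, the left side is also $o(1)$ under the original prior.

\emph{Step 5: conclusion.} Each DGP in the prior has at most $s$ non-null
covariates. If $|\hat S|>s\ell$, the false discovery proportion exceeds $1-1/\ell$.
FDR control therefore implies
\begin{equation}\label{eq:size}
  \PP[|\hat S|>s\ell]\le\frac{\alpha}{1-1/\ell}=\alpha+o(1).
\end{equation}
By \eqref{eq:found} and \eqref{eq:size}, the expected fraction of the $J_b$ that
$\hat S$ misses is at least $1-\alpha-o(1)$. By \eqref{eq:cost} and \eqref{eq:conc},
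the prior mean of the loss is at least
\[
  (1-\alpha-o(1))\frac{\epsilon^a\nu\tau^2}{e}
  =(1-\alpha-o(1))\,\epsilon^{a-1}\frac{k\beta\tau^2}{e}
  \ge(1-\alpha-o(1))(1-\delta)^2\,\tau\rho_n .
\]
Since $\delta$ is arbitrary, the first claim follows. For a filter of size at most
$s\ell$, the probability in \eqref{eq:size} is zero, which gives the second. None of
the $o(1)$ terms depends on the filter.
\end{proof}

\subsection*{Corollary~\ref{cor:exact}}
\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds, taking $F$ continuous for $\M_s$.
For the upper bounds, retain all covariates with probability $\alpha-\alpha/\ell$, and
otherwise run the rank filter at level $\alpha/\ell$. The FDR is at most $\alpha$. Under
A\ref{a:growth} and A\ref{a:level}, $\bar t\sim\sqrt{2\ell}$ at both levels $\alpha$ and
$\alpha/\ell$. Theorem~\ref{thm:upper} then gives the upper bounds and the final
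statement.
\end{proof}

\subsection*{Theorem~\ref{thm:raw}}
\begin{proof}
If $H\subseteq[\E X,\infty)$, then
$\Delta(H)\ge\E[X-\E X\mid X\in H]\ge\E[(X-\E X)_+]$. Otherwise the symmetric argument
applies to the complement of $H$. Hence $\Delta(H)\ge\E|X-\E X|/2$ and
$\kappa_F<\infty$. The proof of FDR control in Theorem~\ref{thm:upper} applies
unchanged, since the demeaned covariates sum to zero.

\emph{Upper bound.} By \eqref{eq:half},
$\Cov(\one_H(X),X)=\Delta(H)\,\E[\one_H(X)h(X)]$. Given the other covariates, $f$ or
$-f$ is a constant plus a positive mixture of half-line indicators in $W_j$. The sign
does not depend on the other covariates. By independence,
$|\theta_j|\le(\kappa_F/\sigma)|\Cov(f,W_j)|$.

The sample covariance of $Z$ and $W_j$ equals
$n^{-1}\sum_iZ_i(W_{ij}-\E X)-\bar Z(\bar W_j-\E X)$, so its root mean squared error is
at most $2\sigma/\sqrt n$. The sample variance of $W_j$ has mean at most $\sigma^2$,
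and \eqref{eq:missed} still holds. The last display in the proof of
Theorem~\ref{thm:upper} thus becomes
$\E\sum_{j\in D}|\Cov(f,W_j)|\le\sigma s(\bar t+2)/\sqrt n$. By
Theorem~\ref{thm:ineq}, the expected loss is at most
$\kappa_Fs(\bar t+2)/\sqrt n\sim\kappa_F\rho_n$.

\emph{Lower bound.} Fix $\delta\in(0,1)$ and a half-line $H$ with
$v_H=F(H)\{1-F(H)\}>0$. Use the construction for $a=1$ in the proof of
Theorem~\ref{thm:lower}, with $J$ fixed, every $\phi_t$ equal to $\one_H-F(H)$, and
\[
  \epsilon=(1-\delta)\,\frac{ek\sigma}{v_H\Delta(H)}\sqrt{\frac{2\ell}{n}}\to0 .
\]
Equation~\eqref{eq:cost} still holds, now with $\E[\mu_b]=\E[u_1]v_H/k$, and the left
side of \eqref{eq:conc} is still $o(1/k)$. We may therefore fix $\omega$ so that
$\mu_b\sim v_H/(ek)$ uniformly in $b$. Then
\[
  \Cov(f,W_{J_b})=\epsilon\mu_b\Delta(H)\sim(1-\delta)\,\sigma\sqrt{2\ell/n}.
\]
The sample variance is consistent, so $T_{J_b}/\sqrt{2\ell}\to1-\delta$ in
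probability, at a rate that does not depend on $b$. When
$|\hat S^{\rm raw}|\le s\ell$, every retained covariate has
$T_j^2\ge2\log\{p/(s\ell)\}\sim2\ell$. By \eqref{eq:size}, each $J_b$ is thus missed
with probability at least $1-\alpha-o(1)$. By \eqref{eq:cost}, the expected loss is at
least $(1-\alpha-o(1))(1-\delta)\rho_n\sigma/\Delta(H)$. Let $\delta\downarrow0$ and
optimize over $H$.
\end{proof}

\subsection*{Table~\ref{tab:constants}}
For the Bernoulli and standard uniform laws, $\Delta$ is constant, equal to $1$ and
$1/2$ respectively. For the standard Gaussian law, $\Delta((z,\infty))$ is the sum of
the normal hazard at $z$ and at $-z$. That hazard is convex \citep{sampford1953}, so
the minimum is $4/\sqrt{2\pi}$, at $z=0$. For the unit exponential law,
$\Delta((z,\infty))=1+z-\E[X\mid X\le z]\ge1$, with limit $1$ as $z\downarrow0$. For the
log-normal law, the same limit is $\E X$, so $\kappa_F^2\ge\sigma^2/(\E X)^2=e^v-1$.

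\end{document}
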